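\documentclass[11pt, notitlepage]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}

\newcommand{\optstd}{\textnormal{opt}_{\textnormal{std}}}
\newcommand{\optcap}{\textnormal{opt}_{\textnormal{cap,std}}}
\newcommand{\relu}{\textnormal{ReLU}}
\newcommand{\Le}{\textnormal{L}}
\newcommand{\Ue}{\textnormal{U}}
\newcommand{\We}{\textnormal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{A quadratic law for online learning with operation caps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much more it can cost to learn a family of classifiers than to evaluate its members, in the mistake-bound model with operation caps. Suppose that the family comes from a fixed architecture without rounding, that it has a finite mistake bound, and that its members can be evaluated with $w$ arithmetic operations. We prove that it can be learned with $2w^2+5w+2$ operations per round, and that some such families require $\Omega(w^2)$. We also prove that a single ReLU neuron with $n$ inputs, which can be evaluated with $2n$ operations, requires $\Theta(n^2)$ operations per round to be learned with any finite mistake bound. This solves two problems from (Geneson, Li \& Tang, 2025).
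\end{abstract}

\section{Introduction}

Budgets for machine learning, including the reporting thresholds that appear in AI regulation, are often expressed as numbers of arithmetic operations. This led Geneson, Li, and Tang \cite{glt} to ask how many operations an online learner needs in each round in order to learn a given family of functions. They proved that the learner must at least be able to afford to evaluate the members of the family.

This paper is about how much more the learner must be able to afford. For classifiers with a fixed architecture, we show that the worst-case cost of learning is the square of the cost of evaluation, up to a constant factor.

\subsection{The mistake-bound model}

Let $F$ be a family of functions from $X\subseteq\R^n$ to $Y\subseteq\R$. In the mistake-bound model \cite{angluin,littlestone}, an adversary fixes a hidden function $f\in F$. In each round, the adversary presents some $x\in X$, the learner guesses $f(x)$, and then $f(x)$ is revealed. We write $\optstd(F)$ for the least worst-case number of mistakes of any learner. When $|Y|=2$, this is the Littlestone dimension of $F$.

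All learners in this paper are deterministic. Hence an adversary may choose its answers as it goes, provided that at every time some member of $F$ agrees with all of the answers so far.

\subsection{Model of computation}

We use the model of \cite{glt}. Before each round, the learner chooses a finite directed acyclic graph (DAG), which may depend in any way on the earlier rounds. The guess is the output of this DAG on the new input. A DAG has input nodes, real constants, binary nodes for $+,-,\times,\div$, and unary nodes. A unary node divides $\R$ into finitely many intervals, which may be single points. On each interval, it sends its operand $z$ to a constant, to one of
\[z,\quad |z|,\quad \sqrt z,\quad e^z,\quad \ln z,\quad \lfloor z\rfloor,\quad \lceil z\rceil,\]
or to the result of a binary arithmetic operation between $z$ and a constant. We let an operation return $0$ wherever it would be undefined.

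Only binary arithmetic operations are counted. Thus every binary node costs $1$, a unary node costs $1$ on those inputs for which it performs a binary operation, and everything else is free. The \emph{cost} of a DAG is its largest total cost on an input from $X$.

The choice of the DAG between rounds is free in this model, and our general upper bounds do not limit the work that goes into that choice. Some arguments in \cite{glt} charge for this work as well. All of our lower bounds remain valid under that accounting, and so does our upper bound for the ReLU neuron.

\subsection{Learning with operation caps}

The following parameters were introduced in \cite{glt}.

\begin{definition}
Let $\We(f)$ be the least cost of a DAG that computes $f$, and let $\We(F)=\sup_{f\in F}\We(f)$. Let $\optcap(F,a)$ be the least worst-case number of mistakes of a learner whose DAGs have cost at most $a$. Let $\Le_F$ be the least $a$ with $\optcap(F,a)<\infty$, and let $\Ue_F$ be the least $a$ with $\optcap(F,a)=\optstd(F)$. A minimum over an empty set is $\infty$.
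\end{definition}

Geneson, Li, and Tang proved that $\Le_F\ge\We(F)$ for every $F$. They showed that equality holds for finite families, for linear functions, for polynomials of bounded degree, and for $1$-layer neural networks with several invertible activation functions. For the family $F_{n,\relu}$ of ReLU neurons with $n$ inputs, they placed both $\Le_F$ and $\Ue_F$ between $\Omega(n)$ and $O(n^3)$. They asked whether any family with $\optstd(F)<\infty$ has $\Le_F\neq\We(F)$ \cite[Problem 7.1]{glt}, and whether equality holds for $F_{n,\relu}$ \cite[Problem 7.2]{glt}.

\subsection{Learning with simple hypotheses}

A cap restricts the hypotheses that the learner may use. Restrictions of this kind have long been studied in the setting of equivalence queries \cite{angluin,bcgs,cf}. On the domain $\{0,1\}^n$, Bshouty et al.\ \cite{bcgkt} learned circuits using majority votes of $O(n)$ circuits. Their argument takes a union bound over all inputs, which is not available over $\R^n$.

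The closest earlier work is that of Hanneke, Livni, and Moran \cite{hlm}. They proved that every family with two labels can be learned with $O(\optstd(F))$ mistakes by majority votes of $O(V^*)$ of its members, where $V^*$ is the dual VC dimension. This gives $\Le_F=O(V^*(\We(F)+1))$, which is the best earlier general bound that we know. For DAGs of size $s$ built from arithmetic operations and comparisons, we have $V^*=O(ns)$, and this order can be attained \cite{gj}. The resulting bound is therefore cubic when $n$, $s$, and $\We(F)$ are comparable. We show that $2n+1$ voters suffice for a finite mistake bound, however large the architecture is.

\subsection{Our results}

A set or function is \emph{definable} if it can be described by a first-order formula over $\R$ using $+$, $\times$, $<$, $\exp$, and real parameters.

\begin{definition}
A family $F$ is \emph{definable} if $F=\{\Phi(\cdot,\theta):\theta\in\Theta\}$ for some definable sets $X$ and $\Theta$ and some definable function $\Phi:X\times\Theta\to\R$. A family is \emph{tame} if it is a subfamily of a definable family.
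\end{definition}

For example, fix a DAG with no floors or ceilings, and let its constants range over an arbitrary set. The resulting family is tame. This covers neural networks with a fixed architecture and ReLU, threshold, sigmoid, or softmax units, under any constraints on the weights.

Our main result is the following.

\begin{thm}\label{thm:main}
Let $Q(w)$ be the supremum of $\Le_F$ over all tame families $F$ with finite codomain, $\optstd(F)<\infty$, and $\We(F)\le w$. Then
\[\frac{w^2}{48}-O(w)\le Q(w)\le 2w^2+5w+2.\]
\end{thm}

Section~\ref{s:basic} contains some basic tools. In Section~\ref{s:upper}, we prove the upper bound of Theorem~\ref{thm:main}, together with the bound $\Le_F\le(2n+1)\We(F)+2n$ in terms of the number of inputs. For definable families with finite codomain and finite mistake bound, we also find an exact formula for $\Le_F$, which characterizes when $\Le_F=\We(F)$.

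In Section~\ref{s:lower}, we prove the lower bound of Theorem~\ref{thm:main}, which solves Problem 7.1 of \cite{glt}. The construction shows that the order $n\We(F)$ is attained for every $n\ge2$. We also show that the upper bound fails for infinite codomains.

In Section~\ref{s:nn}, we show that the cost of learning a $1$-layer neural network is linear, quadratic, or infinite, depending on the flat parts of the activation function. In particular, $\Le_F$ and $\Ue_F$ are both $\Theta(n^2)$ for $F=F_{n,\relu}$, which solves Problem 7.2 of \cite{glt}. We list some open problems in Section~\ref{s:conclusion}.

\section{Basic results about limits and DAGs}\label{s:basic}

We begin by identifying some functions that every successful learner must be able to compute.

\begin{definition}
Let $X'\subseteq X$. A function $g:X'\to Y$ is a \emph{partial limit} of $F$ if for every finite subset of $X'$, some member of $F$ agrees with $g$ on that subset. Let $\overline F$ be the family of partial limits with $X'=X$.
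\end{definition}

The next lemma is a form of a standard adversary argument for equivalence queries \cite{bcgs,cf}.

\begin{lem}\label{lem:limit}
If $g$ is a partial limit of $F$ and $\optcap(F,a)<\infty$, then some DAG of cost at most $a$ agrees with $g$ on the domain of $g$. In particular, $\Le_F\ge\We(\overline F)\ge\We(F)$.
\end{lem}

\begin{proof}
Suppose not. Then in every round, the adversary can present an input $x$ on which the learner's DAG differs from $g$, and answer $g(x)$. Every round is a mistake, and at every time some member of $F$ agrees with all of the answers.
\end{proof}

We also use the following standard way to combine learners.

\begin{lem}\label{lem:union}
Suppose that $F=F_1\cup\dots\cup F_r$ and that each $F_i$ has a learner with mistake bound $M_i$. Then $F$ can be learned with at most $\sum_i(M_i+1)$ mistakes, using only the hypotheses of these learners.
\end{lem}

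\begin{proof}
Run the learners one after another. Abandon the $i^{\text{th}}$ learner as soon as the examples that it has seen agree with no member of $F_i$.
\end{proof}

Next, we recall some facts about definable sets. A \emph{definable collection} of sets is the collection of fibers of a single definable set. Wilkie \cite{wilkie} proved that the real field with $\exp$ is o-minimal. Facts (F1) and (F2) are standard consequences \cite{vdd}. For (F3), see \cite{adhms,jl}.

\begin{enumerate}
\item[(F1)] Every definable set has a decomposition into finitely many $C^1$ cells, and hence a dimension. We put $\dim\emptyset=-1$. The dimension of a finite union is the largest of the dimensions, and definable maps do not increase dimension. A definable subset of $\R^q$ with dimension less than $q$ is nowhere dense, and the boundary of a definable subset of $\R^q$ has dimension less than $q$. If $A$ is definable and nonempty, then $\dim(\cl(A)\setminus A)<\dim A$, and $A$ has a point such that every open box around that point meets $A$ in a set of dimension $\dim A$.
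\item[(F2)] In a definable collection, the condition that a member has a given dimension is definable. The number of connected components of a member is bounded, and the components of all members lie in a definable collection.
\item[(F3)] For every definable collection of subsets of $\R^n$, there is a constant $C$ such that for any $N\ge1$ members, the points of $\R^n$ have at most $(CN)^n$ different patterns of membership in these $N$ sets.
\end{enumerate}

We say that an object is \emph{definable from $q$ reals} if it has a defining formula with at most $q$ real parameters. A point of $\R^q$ is \emph{generic} if it is not definable from fewer than $q$ reals.

\begin{lem}\label{lem:generic}
For every $q\ge1$, there is a generic point in $\R^q$.
\end{lem}

\begin{proof}
A point that is not generic lies in the image of a partial map $\R^{q-1}\to\R^q$ that is definable without parameters. There are countably many such maps. Each image is nowhere dense by (F1), so the images do not cover $\R^q$.
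\end{proof}

Our lower bounds count parameters, following the method of Motzkin and Belaga (see \cite[Chapter 5]{bcs}). A DAG of small cost can contain arbitrarily many constants, since unary nodes are free. The next lemma shows that only a few of them matter on any one branch.

\begin{lem}\label{lem:parts}
Suppose that $h:\R^n\to\R$ is computed by a DAG of cost at most $a$. Then $\R^n$ can be partitioned into countably many parts $P$ so that the graph of each restriction $h|_P$ is definable from $3a+2n+1$ reals.
\end{lem}

\begin{proof}
Subdivide the intervals of every unary node so that each integer is an interval by itself. On each new interval, a free piece is either constant or one of the functions $z,-z,\sqrt z,e^z,\ln z$, and it is continuous and monotone there. Put two inputs in the same part if they select the same interval at every unary node. There are countably many parts. Fix a nonempty part $P$.

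Call a node a \emph{source} if it is an input node or it performs a counted operation on $P$. There are at most $n+a$ sources. Every other node is reached from a source or a constant by a possibly empty chain of free unary nodes. If the chain starts at a constant or passes through a constant piece, call the node \emph{fixed}. Otherwise, the value of the node on $P$ is $\tau(z_v)$, where $z_v$ is the value of a source $v$ and $\tau$ is a composition of the five functions above.

It follows that the value of each source $v$ on $P$ is given by a formula $\varphi_v(x)$, and that together these formulas use at most one real for each counted operation. That real is the value of the fixed operand if there is exactly one, and it is the result of the operation if both operands are fixed.

A unary node with a fixed operand places no condition on the input. Every other unary node imposes a condition $\tau(z_v)\in J$, where $v$ is a source and $J$ is an interval. Consider the conditions belonging to $v$ in the order of the DAG. Each $\tau$ is monotone on the set of values allowed by the earlier conditions, so together the conditions say that $z_v$ lies in some interval $I_v$. By induction along the DAG,
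\[P=\{x:\varphi_v(x)\in I_v\text{ for every source }v\}.\]
The endpoints of the intervals $I_v$ account for at most $2(n+a)$ more reals. One further real is needed if the output node is fixed.
\end{proof}

\section{Upper bounds on $\Le_F$}\label{s:upper}

Throughout this section, the codomain $Y$ has finite size $k$, and $\optstd(F)<\infty$. An \emph{example} is a pair $(x,y)\in X\times Y$, and a function $f$ \emph{errs} on it if $f(x)\ne y$.

\subsection{Learning with small majority votes}

For $U\subseteq F$, let $U_{x,y}=\{f\in U:f(x)=y\}$. Write $d(U)=\optstd(U)$, with $d(\emptyset)=-1$. For nonempty $U$, let
\[R_U=\{(x,y):d(U_{x,y})=d(U)\}.\]
For each $x$, there is at most one $y$ with $(x,y)\in R_U$. Otherwise the adversary could force $d(U)+1$ mistakes by presenting $x$ first.

We use the minimax theorem of Hanneke, Livni, and Moran \cite[Section 2.3]{hlm}. It says that if the rows of a game with measurable payoffs in $\{0,1\}$ form a family of finite Littlestone dimension, then the $\inf\sup$ and the $\sup\inf$ of the expected payoff are equal, where both players range over finitely supported distributions. Our payoffs are measurable because definable functions are Borel.

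\begin{lem}\label{lem:minimax}
Let $F$ be tame, let $U\subseteq F$ be nonempty, and let $\delta>0$. At least one of the following holds.
\begin{enumerate}
\item[(a)] There is a finitely supported distribution $\mu$ on $U$ such that, on each example in $R_U$, a function drawn from $\mu$ errs with probability at most $\delta$.
\item[(b)] There is a finitely supported distribution $\nu$ on $R_U$ such that each $f\in U$ errs on an example drawn from $\nu$ with probability at least $\delta/2$.
\end{enumerate}
\end{lem}

\begin{proof}
If $R_U$ is empty, then (a) holds. Otherwise, consider the game with rows $U$ and columns $R_U$, in which the payoff is $1$ when the function errs on the example.

We check that the rows can be learned with a finite mistake bound. Keep a list of nonempty subfamilies whose union contains the hidden $f$, starting with $U$ alone. If $V$ is first on the list, guess that $f$ is correct on $(x,y)$ exactly when $(x,y)\in R_V$. After a mistake, replace $V$ by the families $V_{x,y'}$ with $y'\ne y$ if $(x,y)\in R_V$, and replace $V$ by $V_{x,y}$ otherwise. Discard empty families. Each mistake replaces one family by at most $k$ families with smaller $d$, so the number of mistakes is bounded.

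Thus the minimax theorem applies. If the value of the game is less than $\delta$, then (a) holds. Otherwise (b) holds.
\end{proof}

Let $\pi_F(N)$ be the largest size of $\{(f_1(x),\dots,f_N(x)):x\in X\}$ over all $f_1,\dots,f_N\in F$. The next lemma uses the double sampling method for $\varepsilon$-nets \cite{hw}. Its point is that when the error probability is very small, the number of voters depends only on the exponent in the growth of $\pi_F$.

\begin{lem}\label{lem:sparse}
Let $m=2j+1$, and suppose that $N\ge m$ satisfies
\begin{equation}\label{eq:N}
2k\,\pi_F(N)\left(\frac mN\right)^{j+1}<1.
\end{equation}
Let $\mu$ be a finitely supported distribution on $F$, and let $R$ be a set of examples on each of which a function drawn from $\mu$ errs with probability at most $\frac1{2N}$. Then there are $f_1,\dots,f_m\in F$ such that at most $j$ of them err on each example in $R$.
\end{lem}

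\begin{proof}
Draw $f_1,\dots,f_N$ independently from $\mu$. The \emph{error set} of an example is the set of all $i\le N$ for which $f_i$ errs on it. Let $E$ be the event that the error set of some example in $R$ has more than $j$ elements in $\{1,\dots,m\}$. Let $E'$ be the event that the error set of some example has more than $j$ elements and is contained in $\{1,\dots,m\}$.

Fix $f_1,\dots,f_m$ for which $E$ holds, and fix an example that witnesses this. With probability at least $1/2$, none of $f_{m+1},\dots,f_N$ errs on that example. Hence $\Pr(E)\le2\Pr(E')$.

To bound $\Pr(E')$, apply a uniformly random permutation to $f_1,\dots,f_N$. This does not change their joint distribution. For any fixed $f_1,\dots,f_N$, there are at most $k\pi_F(N)$ different error sets. An error set with more than $j$ elements is moved into $\{1,\dots,m\}$ with probability at most $(m/N)^{j+1}$. By \eqref{eq:N}, we have $\Pr(E')<1/2$, so $\Pr(E)<1$.
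\end{proof}

We now combine the last two lemmas. The weighted list in the next proof is a $k$-label version of the method used in \cite{hlm} to learn with a margin.

\begin{thm}\label{thm:vote}
Let $F$ be tame, let $m=2j+1$, and suppose that $N\ge m$ satisfies \eqref{eq:N}. Then $F$ can be learned with at most $8N\ln(8kN)\optstd(F)$ mistakes using majority votes of $m$ members of $F$. Each vote has cost at most $m\We(F)+m-1$.
\end{thm}

\begin{proof}
Let $\delta=\frac1{4N}$ and $\beta=8kN$. The learner keeps a finite list of nonempty subfamilies $U_i$ with weights $c_i>0$, such that the subfamilies containing the hidden function have total weight at least $1$. It starts with $F$ alone, with weight $1$. The potential
\[\Psi=\sum_i c_i\beta^{d(U_i)}\]
starts at $\beta^{d(F)}$ and is always at least $1$.

Before choosing a hypothesis, the learner refines the list. Suppose that an entry $U$ with weight $c$ does not satisfy (a) in Lemma~\ref{lem:minimax}, and take $\nu$ from (b). Delete $U$. For each $(x,y)$ in the support of $\nu$ and each $y'\ne y$, add $U_{x,y'}$ with weight $2c\,\nu(x,y)/\delta$, unless it is empty. Every member of $U$ lies in new entries of total weight at least $c$. All new entries have smaller $d$ than $U$, and their total weight is at most $2ck/\delta=c\beta$. Thus $\Psi$ does not increase. Since $d$ decreases in each replacement, the refinement ends after finitely many steps. At that point, each $U_i$ has a distribution $\mu_i$ as in (a).

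Let $p_i=c_i\beta^{d(U_i)}/\Psi$. Call an example \emph{likely} if the sum of $p_i$ over all $i$ for which the example is not in $R_{U_i}$ is at most $\delta$. On each likely example, a function drawn from $\sum_ip_i\mu_i$ errs with probability at most $2\delta=\frac1{2N}$. By Lemma~\ref{lem:sparse}, there are $m$ members of $F$ of which a strict majority is correct on each likely example. The learner uses their vote, with an arbitrary guess when no label has a strict majority, until it makes a mistake.

Suppose that the mistake occurs at $x$, and that the correct answer is $y$. Then $(x,y)$ is not likely. The learner replaces each $U_i$ by $(U_i)_{x,y}$ with the same weight, and discards the empty entries. No term of $\Psi$ increases, and terms that make up more than a $\delta$ fraction of $\Psi$ are divided by at least $\beta\ge2$. So each mistake multiplies $\Psi$ by at most $1-\delta/2$. The number of mistakes is therefore at most $\frac2\delta d(F)\ln\beta$, as claimed.

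To compute a vote, first evaluate the $m$ voters. Use free unary nodes to replace the $i^{\text{th}}$ label of $Y$ by $(m+1)^i$, and add the results with $m-1$ additions. The sum has finitely many possible values, and it determines how many votes each label received. Thus one more free unary node gives the guess.
\end{proof}

\begin{cor}\label{cor:2n+1}
If $F$ is tame with domain in $\R^n$, then $F$ can be learned with a finite mistake bound by majority votes of $2n+1$ of its members. Thus
\[\Le_F\le(2n+1)\We(F)+2n.\]
\end{cor}

\begin{proof}
Apply (F3) to the sets $\{x\in X:\Phi(x,\theta)=y\}$ to obtain $\pi_F(N)\le(CkN)^n$. For $j=n$, the left side of \eqref{eq:N} is $O(1/N)$, so \eqref{eq:N} holds for sufficiently large $N$.
\end{proof}

The resulting mistake bound is linear in $\optstd(F)$, with a coefficient that depends only on $\Phi$ and $k$. The number $2n+1$ cannot be replaced by $2n-1$. To see this, for $t\in\R$ let $f_t(x)$ indicate whether $t^n+x_1t^{n-1}+\dots+x_n=0$. This family has a finite mistake bound, since one positive example leaves at most $n$ candidates. The zero function is a limit of the family, but no majority of $2n-1$ members is identically zero. So the adversary of Lemma~\ref{lem:limit} defeats every learner that uses such majorities.

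Next, we remove the dependence on $n$. This gives the upper bound in Theorem~\ref{thm:main}.

\begin{cor}\label{cor:square}
If $F$ is tame and $\We(F)\le w$, then $\Le_F\le2w^2+5w+2$.
\end{cor}

\begin{proof}
In a DAG with at most $w$ binary nodes, at most $w+1$ input nodes have a path to the output. So $F$ is a finite union of families $F_I$, where $I$ ranges over the nonempty sets of at most $w+1$ coordinates, and $F_I$ consists of the members that depend only on the restriction $x_I$.

If $f=\Phi(\cdot,\theta)$ is in $F_I$, then $f(x)=y$ exactly when $x_I$ lies in the projection of $\{x'\in X:\Phi(x',\theta)=y\}$ to $\R^I$. These projections form a definable collection. By (F3), we have $\pi_{F_I}(N)=O(N^{w+1})$. Now apply Theorem~\ref{thm:vote} to each $F_I$ with $j=w+1$, and combine the learners using Lemma~\ref{lem:union}. The cost is at most $(2w+3)w+2w+2$.
\end{proof}

For families of low degree, we can also keep the number of mistakes polynomial by doubling the number of voters.

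\begin{cor}
Suppose that $X=\R^n$ and that each member of $F$ is a function of the signs of $p$ polynomials of degree at most $\Delta$, where $p,\Delta\ge1$. Let $K=p\Delta n^2+kn$. Then
\[\optcap\bigl(F,(4n+1)\We(F)+4n\bigr)=O(K\log K)\cdot\optstd(F).\]
\end{cor}

\begin{proof}
The family is tame. Any $M$ polynomials of degree at most $\Delta$ have at most $(50\Delta M)^n$ sign patterns on $\R^n$ (see \cite[Section 6.2]{matousek}), so $\pi_F(N)\le(50\Delta pN)^n$. Take $j=2n$, $m=4n+1$, and $N=50\Delta pm^2+2km$. The left side of \eqref{eq:N} is at most
\[\frac{2km}{N}\left(\frac{50\Delta pm^2}{N}\right)^n<1,\]
so Theorem~\ref{thm:vote} applies.
\end{proof}

\subsection{An exact formula for definable families}

When the set of parameters is definable, the lower bound in Lemma~\ref{lem:limit} is exact. For two labels, the proof shows that such a family has finite consistency threshold in the sense of Chase and Freitag \cite{cf}.

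\begin{thm}\label{thm:exact}
If $F$ is definable, has finite codomain, and satisfies $\optstd(F)<\infty$, then $\Le_F=\We(\overline F)$. In particular, $\Le_F=\We(F)$ if and only if every member of $\overline F$ has cost at most $\We(F)$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:limit}, it suffices to learn $F$ with a finite mistake bound using hypotheses in $\overline F$. For $V\subseteq\Theta$, write $V_{x,y}=\{\theta\in V:\Phi(x,\theta)=y\}$. We prove the following statement by induction on $e$.

\begin{quote}
For every definable collection $\mathcal Z$ of subsets of $\Theta$ with dimension at most $e$, there is an $M$ such that, for each $Z\in\mathcal Z$, the functions with parameters in $Z$ can be learned with at most $M$ mistakes using hypotheses in $\overline F$.
\end{quote}

The case $e=-1$ is trivial, and the theorem is the case $\mathcal Z=\{\Theta\}$. Let $e\ge0$ and $Z\in\mathcal Z$. By a neighborhood of $\theta\in Z$, we mean the intersection of $Z$ with an open box around $\theta$. Call $\theta$ \emph{regular} if all of its neighborhoods have dimension $e$, and it has a neighborhood $V$ such that for every $x$, exactly one $y$ satisfies $\dim V_{x,y}=e$. Denote this $y$ by $g_\theta(x)$, and let $Z^*$ be the set of regular points. By (F2), the sets $Z^*$ form a definable collection.

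Since $Y$ is finite, for each $x$ every neighborhood of a regular point has some label of dimension $e$. By intersecting neighborhoods, we see that $g_\theta$ does not depend on the choice of $V$. It follows that $\theta\mapsto g_\theta$ is locally constant on $Z^*$, so it has a single value $g_K$ on each connected component $K$ of $Z^*$. We have $g_K\in\overline F$, because finitely many sets of dimension less than $e$ cannot cover $V$. Moreover, if $y\ne g_K(x)$, then $K_{x,y}$ has dimension less than $e$ near each of its points. Thus $\dim K_{x,y}<e$ by (F1).

We claim that $\dim(Z\setminus Z^*)<e$. Let $T\subseteq Z\setminus Z^*$ be any definable set of dimension $e$. By (F1), the set $T\cap\cl(Z\setminus T)$ has dimension less than $e$. Applying (F1) to the rest of $T$, we find $\theta\in T$ which has a neighborhood $V\subseteq T$, and all of whose neighborhoods have dimension $e$. Since $\theta$ is not regular, there is an $x$ for which two different labels $y$ have $\dim T_{x,y}=e$. The adversary can present $x$, answer with one of these labels that differs from the guess, and continue with $T_{x,y}$ in place of $T$. If the claim were false, the adversary could start from $T=Z\setminus Z^*$ and force any number of mistakes. This proves the claim.

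For each component $K$, the learner can use $g_K$ until its first mistake, after which the hidden parameter is known to lie in a set $K_{x,y}$ of dimension less than $e$. By (F2), these sets and the sets $Z\setminus Z^*$ lie in a definable collection of sets of dimension at most $e-1$, so the induction hypothesis gives one mistake bound for all of them. The number of components is also bounded independently of $Z$. Lemma~\ref{lem:union} completes the induction.
\end{proof}

\section{Families $F$ with $\Le_F>\We(F)$}\label{s:lower}

In this section, we show that the bounds of Corollaries~\ref{cor:2n+1} and~\ref{cor:square} have the right order. The idea is that hypersurfaces with few parameters can converge, in the sense of $\overline F$, to a curve with many parameters.

For $n\ge2$ and $m\ge1$, write the points of $\R^n$ as $(t,z_1,\dots,z_{n-1})$. Let $G_{n,m}$ be the family of indicator functions of the sets
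\[\{(t,z):\lambda_1z_1+\dots+\lambda_{n-1}z_{n-1}=q(t)\},\]
where $\lambda\in\R^{n-1}$ and $q$ is a polynomial of degree less than $m$. This family is definable. Families of zero sets of this kind are known to have finite Littlestone dimension \cite{gkns}.

\begin{thm}\label{thm:lower}
For $F=G_{n,m}$, we have $\optstd(F)\le n+m-1$, $\We(F)\le2n+2m-4$, and
\[\Le_F\ge\frac{(n-1)m-2n-1}{3}.\]
\end{thm}

\begin{proof}
Associate the vector $(z_1,\dots,z_{n-1},1,t,\dots,t^{m-1})$ with each input. A learner without a cap guesses $1$ exactly when this vector is in the span of the vectors of the earlier positive examples. A guess of $1$ is always correct, and each mistake increases the dimension of the span. Thus $\optstd(F)\le n+m-1$.

Evaluating the left side of the equation takes $2n-3$ operations, and evaluating $q(t)$ by Horner's rule takes $2m-2$. One subtraction and a free test for zero complete the evaluation.

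For the lower bound, use Lemma~\ref{lem:generic} to choose polynomials $q_1,\dots,q_{n-1}$ of degree less than $m$ whose coefficients form a generic point of $\R^{(n-1)m}$. Let $g$ be the indicator function of the curve
\[\Gamma=\{(t,q_1(t),\dots,q_{n-1}(t)):t\in\R\}.\]
For every $\lambda$, the equation $\sum_i\lambda_i(z_i-q_i(t))=0$ defines a member of $F$ that equals $1$ on $\Gamma$. Each point outside $\Gamma$ satisfies this equation only when $\lambda$ lies in a certain hyperplane. Finitely many hyperplanes do not cover $\R^{n-1}$, so $g\in\overline F$.

Suppose that $\optcap(F,a)<\infty$. By Lemma~\ref{lem:limit}, some DAG of cost at most $a$ computes $g$. Since $\Gamma$ is uncountable, some part $P$ from Lemma~\ref{lem:parts} contains infinitely many points of $\Gamma$. The set $P\cap\Gamma=\{x\in P:g(x)=1\}$ is definable from $3a+2n+1$ reals. The polynomials $q_i$ are the only polynomials of degree less than $m$ that satisfy $z_i=q_i(t)$ on this infinite set, so their coefficients are definable from the same reals. By genericity, $3a+2n+1\ge(n-1)m$.
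\end{proof}

Taking $n=m=\lfloor w/4\rfloor+1$ gives $Q(w)\ge w^2/48-O(w)$. Together with Corollary~\ref{cor:square}, this proves Theorem~\ref{thm:main}. We also obtain a matching bound for each number of inputs.

\begin{cor}
If $n\ge2$ and $m\ge\max(n,10)$, then $F=G_{n,m}$ satisfies $\Le_F\ge nm/12\ge n\We(F)/48$.
\end{cor}

The next result shows that no upper bound in terms of $\We(F)$ is possible for tame families with infinite codomain.

\begin{thm}\label{thm:infinite}
There is a tame family $F$ of functions from $\R^2$ to $\R$ with $\optstd(F)=1$, $\We(F)\le5$, and $\Le_F=\infty$.
\end{thm}

\begin{proof}
List the rationals in $(0,1)$ as $r_1,r_2,\dots$, and let $H(t)=\sum_i2^{-i}|t-r_i|$. This function is $1$-Lipschitz, and it is not differentiable at any $r_i$. Let $F$ consist of the functions
\[f_u(t,z)=\begin{cases}1&\text{if }z-H(u)>|t-u|,\\0&\text{if }H(u)-z>|t-u|,\\u+2&\text{otherwise,}\end{cases}\]
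for $u\in(0,1)$. Treating $u$ and $H(u)$ as separate parameters shows that $F$ is tame. Four operations compute the two numbers $z-H(u)\pm|t-u|$, and one more combines their signs, so $\We(F)\le5$.

Let $g(t,z)$ indicate whether $z>H(t)$. Since $H$ is $1$-Lipschitz, $f_u$ agrees with $g$ wherever $f_u$ is $0$ or $1$. A learner that uses $g$ therefore finds $u$ at its first mistake. As $|F|>1$, we have $\optstd(F)=1$.

We claim that for every nonempty open interval $V\subseteq(0,1)$, every function $h$ computed by a DAG differs from $g$ at some $(t,z)$ with $t\in V$ and $z\ne H(t)$. Suppose not. Intersect the parts from Lemma~\ref{lem:parts} with $V\times\R$, and split each one according to whether $h=1$. This covers $V\times\R$ by countably many definable sets, each of which lies weakly above or weakly below the graph of $H$. By the Baire category theorem, the closure of one such set $Z$ contains an arc of the graph. The arc does not meet the interior of $Z$, so it lies in the boundary of $Z$. By (F1), this boundary has dimension at most $1$. So over some subinterval of the projection of the arc, it is a finite union of disjoint graphs of $C^1$ functions. Since $H$ is continuous, it equals one of these functions on that subinterval. This is a contradiction.

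Now the adversary keeps an open interval $V$ of consistent values of $u$. In each round, it presents a point $(t,z)$ given by the claim and answers $g(t,z)$. This answer equals $f_u(t,z)$ for all $u$ sufficiently close to $t$, so the adversary can shrink $V$ and continue. Every round is a mistake.
\end{proof}

\section{Learning $1$-layer neural networks}\label{s:nn}

For an activation function $\sigma:\R\to\R$, let $F_{n,\sigma}$ be the family of functions $x\mapsto\sigma(\theta\cdot\hat x)$ on $\R^n$, where $\theta\in\R^{n+1}$ and $\hat x=(x,1)$. We assume that $\sigma$ is not constant, and that it is computed by a DAG with no floors or ceilings. The learner may still use floors and ceilings. We have
\[n-1\le\We(F_{n,\sigma})\le2n+O(1),\]
where the lower bound holds because some members depend on all $n$ inputs. The constants in this section may depend on $\sigma$.

Call $p$ a \emph{plateau value} if $\sigma$ equals $p$ on some nonempty open interval. By (F2), there is a $K$ such that every other value has at most $K$ preimages. The codomain here is usually infinite, so the results of Section~\ref{s:upper} do not apply. We prove upper bounds directly.

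\begin{thm}\label{thm:nnupper}
Let $F=F_{n,\sigma}$. If $\sigma$ has no plateau value, then $\Le_F=\We(F)=\Theta(n)$. If $\sigma$ has exactly one plateau value, then $\Le_F=O(n^2)$.
\end{thm}

\begin{proof}
The learner keeps a list of affine subspaces of $\R^{n+1}$, one of which contains the hidden parameter. It starts with $\R^{n+1}$ alone. Let $A$ be first on the list, and fix $\theta_A\in A$. Say that an input $x$ is \emph{determined} if $\theta\cdot\hat x$ is the same for all $\theta\in A$.

If there is no plateau value, the learner always guesses $\sigma(\theta_A\cdot\hat x)$. This has cost at most $\We(F)$. If there is one plateau value $p$, the learner guesses $\sigma(\theta_A\cdot\hat x)$ when $x$ is determined, and it guesses $p$ otherwise. If the vectors $v_i$ form a basis of $A-\theta_A$, then $x$ is determined exactly when $\sum_i(v_i\cdot\hat x)^2=0$. So this guess has cost $O(n^2)$.

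Suppose that the guess is wrong and that the correct answer is $y$. If $x$ is determined, then $A$ does not contain the hidden parameter, and the learner deletes $A$. Otherwise $y$ is not a plateau value, and the learner replaces $A$ by the at most $K$ subspaces $\{\theta\in A:\theta\cdot\hat x=z\}$ with $\sigma(z)=y$. Each of these has smaller dimension than $A$. Hence there are at most $\sum_{i=0}^{n+1}K^i$ mistakes. The lower bound in the first statement follows from Lemma~\ref{lem:limit}.
\end{proof}

The first statement does not require $\sigma$ to be invertible. For example, it applies to $|z|$ and to $z/(1+e^{-z})$. In the second statement, the expensive step is the test for membership in a subspace. We now show that no learner can avoid this test when $\sigma$ is flat on a half-line.

\begin{thm}\label{thm:nnlower}
If $\sigma$ is constant on a half-line and $n\ge2$, then $F=F_{n,\sigma}$ satisfies
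\[\Le_F\ge\frac{\lfloor n^2/4\rfloor-4n-3}{6}.\]
\end{thm}

\begin{proof}
Replacing $\sigma(z)$ by $\sigma(-z)$ does not change $F$, so we may assume that $\sigma(z)=p$ for all sufficiently negative $z$. Choose $b$ with $\sigma(b)\ne p$. Let $r=\lfloor n/2\rfloor$ and $s=\lceil n/2\rceil$, and write $x=(x',x'')\in\R^r\times\R^s$. Let $B$ be an $s\times r$ matrix whose entries form a generic point of $\R^{rs}$. Put
\[e(x)=x''-Bx'\qquad\text{and}\qquad S=\{x:e(x)=0\}.\]
Define a partial function $g$ by letting $g(x)=\sigma(b)$ for $x\in S$, and $g(x)=p$ whenever the first nonzero coordinate of $e(x)$ is negative. Consider the members of $F$ given by
\[f_T(x)=\sigma\Bigl(b+\sum_{i=1}^sT^{s+1-i}e_i(x)\Bigr).\]
At each point in the domain of $g$, we have $f_T=g$ for all sufficiently large $T$. So $g$ is a partial limit of $F$.

Suppose that $\optcap(F,a)<\infty$. By Lemma~\ref{lem:limit}, some DAG of cost at most $a$ computes a function $h$ that extends $g$. If $x\notin S$, then the first nonzero coordinate of either $e(x)$ or $e(-x)$ is negative. Therefore
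\[S=\{x:h(x)\ne p\text{ and }h(-x)\ne p\}.\]
For any two parts $P$ and $P'$ from Lemma~\ref{lem:parts}, it follows that $S\cap P\cap(-P')$ is definable from $2(3a+2n+1)+1$ reals, the last one being $p$. These countably many sets cover $S$. A finite-dimensional real vector space is not a countable union of proper subspaces, so one of the sets spans $S$. Then $B$ is the only matrix satisfying $x''=Bx'$ on that set, and so $B$ is definable from $6a+4n+3$ reals. By genericity, $6a+4n+3\ge rs=\lfloor n^2/4\rfloor$.
\end{proof}

For $\relu(z)=\max(z,0)$, it follows that a constant factor in the cap separates an unbounded number of mistakes from the optimal number.

\begin{cor}\label{cor:relu}
For $F=F_{n,\relu}$, we have $\We(F)\le2n$, $\Le_F=\Theta(n^2)$, and $\Ue_F=\Theta(n^2)$.
\end{cor}

\begin{proof}
Computing $\theta\cdot\hat x$ takes $2n$ operations, and $\relu$ is a free unary node. Theorem~\ref{thm:nnlower} gives $\Ue_F\ge\Le_F=\Omega(n^2)$. In the proof of Theorem~\ref{thm:nnupper}, we may take $K=1$. Then the list always consists of one subspace, whose dimension decreases with each mistake. So that learner makes at most $n+1$ mistakes, and $\optstd(F)=n+1$ by \cite{glt}. Hence $\Ue_F=O(n^2)$.
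\end{proof}

After a mistake, this learner can update $\theta_A$ and the basis with one step of Gaussian elimination. It therefore uses $O(n^2)$ operations per round even when updates are charged. The lower bound concerns exact predictions. For squared loss with bounded weights and inputs, Doron-Arad, Mehalel, and Mossel \cite{dmm} gave an efficient online learner for a single ReLU neuron with constant total loss.

Finally, a second plateau value makes learning impossible, even without a cap. This applies to the hard hyperbolic tangent and to clipped versions of $\relu$.

\begin{thm}
If $\sigma$ has at least two plateau values and $n\ge2$, then $\optstd(F_{n,\sigma})=\infty$.
\end{thm}

\begin{proof}
Let $\sigma$ have different constant values $p_0$ and $p_1$ on open intervals $J_0$ and $J_1$. The adversary uses the functions $\sigma(\lambda x_1+x_2)$ and keeps an open interval $V$ of consistent values of $\lambda$. It picks distinct $\lambda_0,\lambda_1\in V$ and presents an input with $\lambda_ix_1+x_2\in J_i$ for $i=0,1$. It answers with a value $p_i$ that differs from the guess, and shrinks $V$ to a small interval around $\lambda_i$. This can be repeated any number of times.
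\end{proof}

\section{Conclusion}\label{s:conclusion}

We showed that among tame families with finite codomain and finite mistake bound, the worst-case cost of learning is quadratic in the cost of evaluation. Theorem~\ref{thm:infinite} shows that the assumption on the codomain is necessary. We do not know whether tameness is necessary. It can fail when the members of the family use floors, or when there is no bound on the sizes of their DAGs.

\begin{problem}
Is $\Le_F=O(\We(F)^2+1)$ for every family $F$ with finite codomain and $\optstd(F)<\infty$?
\end{problem}

With a quadratic cap, our mistake bound is $\optstd(F)$ times a factor that depends on the architecture. For two labels, the learner of \cite{hlm} loses only an absolute constant factor, but it can use a larger cap.

\begin{problem}
Is there a constant $C$ such that every tame family $F$ with two labels satisfies $\optcap(F,C(\We(F)+n)^2)\le C\optstd(F)$?
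\end{problem}

For the ReLU neuron, the quadratic upper bound includes the work of choosing the next DAG. It would be interesting to know how far this extends.

\begin{problem}
Which definable families can be learned with $O(\We(F)^2)$ operations per round when all updates are charged?
\end{problem}

\end{document}
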